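# ORACLE INEQUALITIES AND MINIMAX RATES FOR A QUADRATIC FUNCTIONAL: THE SCOPE OF MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

A vector $s$ of a Hilbert space is observed in Gaussian white noise. Laurent and Massart (2000) proved oracle inequalities for estimators of $\|s\|^2$ that select a linear model, and asked what determines the minimax risk over a general set. We prove a converse to their theorem. If any estimator satisfies an oracle inequality with a quasi-convex right-hand side, then, up to logarithmic factors, so does their penalized estimator, applied to models built from one half of the data. A criterion on covariance operators decides which inequalities are attainable. An attainable remainder $n^{-1/2-\varepsilon}$ yields efficient estimators of all smooth functionals. We then determine, up to logarithmic factors, the minimax risk of every polynomial functional over every bounded convex set. In degree two this answers their question for convex sets. Two examples show that the converse fails without convexity, and that it fails for bounds that are only minimax.

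*Key words and phrases.* Quadratic functionals, model selection, oracle inequalities, convex sets, modulus of continuity, Poincaré inequality, efficient estimation.

## 1. Introduction.

*The framework.* Let $\mathbb H$ be a separable Hilbert space and $L$ an isonormal Gaussian process on it. The data are
$$Y(t)=\langle s,t\rangle+\sigma L(t),\qquad t\in\mathbb H,$$
where $\sigma=n^{-1/2}$ is known. Our main target is $\theta=\|s\|^2$. We write $\|Z\|_s=(\mathbb E_sZ^2)^{1/2}$, and $d(s,S)$ for the distance from $s$ to a set $S$.

*Estimation by model selection.* Take countably many linear subspaces $S_m$, of finite dimensions $D_m$, and weights $x_m\ge0$ with $\sum D_me^{-x_m}\le1$. Let $\hat s_m$ be the projection estimator on $S_m$, and set
$$\hat\theta=\sup_m\big(\|\hat s_m\|^2-\mathrm{pen}(m)\big),\qquad \mathrm{pen}(m)=\sigma^2\Big(D_m+1+2\sqrt{(D_m+1)x_m}+2x_m\Big).\tag{1.1}$$
The model $\{0\}$ is included, with zero weight and zero penalty. Theorem 1 of Laurent and Massart (2000) gives, for every $s\in\mathbb H$,
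$$\|\hat\theta-\theta-2\sigma L(s)\|_s\le C\inf_m\Big[d^2(s,S_m)+\sigma^2\big(\sqrt{D_m(1+x_m)}+x_m+1\big)\Big].\tag{1.2}$$
This leaves open whether a different method could satisfy a substantially better inequality of the same form.

*Minimax rates over a general set.* Laurent and Massart also ask, as their question (Q), for the order of the minimax risk of $\theta$ over a general set. Metric dimension answers the analogous question for $s$ itself [Birgé (1983)]. A modulus of continuity answers it for linear functionals over convex sets [Donoho and Liu (1991)]. For $\theta$, they expected a modulus combined with some unknown notion of size.

The rates are known for the usual smoothness and sparsity classes [Bickel and Ritov (1988), Donoho and Nussbaum (1990), Cai and Low (2005), Collier, Comminges and Tsybakov (2017)]. Efromovich and Low (1996) and Cai and Low (2006) found the cost of adaptation across smoothness classes. Polyanskiy and Wu (2019) extended the Donoho–Liu theory to separable functionals under separable constraints. Geometric results on the related detection problem are given by Jia and Polyanskiy (2025) and Abdalla, Paouris and Vershynin (2026). These works do not give the risk of $\theta$ over a general convex set.

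*Our results and method.* Theorem 1 is a converse to (1.2). Under a quasi-convexity condition, every attainable oracle inequality is attained by (1.1), provided the models may be computed from an independent half of the data. The theorem also characterizes the attainable inequalities, and thereby identifies the relevant notion of size. Corollary 1 passes from $\theta$ to arbitrary smooth functionals. Theorem 2 extends the Donoho–Liu formula to polynomial functionals of any degree over any bounded convex set.

Both theorems lose a power of $\log n$, and no constant depends on the dimension. The selection rules come from the minimax theorem, so we make no claim about computation. We do not answer (Q) for nonconvex sets.

There are two tools. The first reduces any decision problem to priors that satisfy a Poincaré inequality once noise is added. It is related to the decompositions of measures of Austin (2018) and Eldan (2020). It uses the concave envelopes of Witsenhausen and Wyner (1975), and the link between information contraction and maximal correlation that goes back to Ahlswede and Gács (1976).

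The second tool uses convexity to average independent draws from such priors with unequal weights. Varying the weights separates the effect of each cumulant on the bias of an arbitrary estimator. This is akin to moment matching [Lepski, Nemirovski and Spokoiny (1999)]. The iterated Poincaré inequalities and Appell polynomials it needs are known tools; see Kothari and Steinhardt (2017), Fathi (2021) and Li and Zadik (2026).

Section 2 states the theorems and Section 3 shows their limits. The proofs are in Sections 4 and 5.

## 2. Oracle inequalities and minimax risks.

### 2.1. Description of the setting.

Estimators may be randomized. Adding and subtracting auxiliary noise splits $Y$ into $M$ independent *copies*, each of variance $M\sigma^2$, whose average is $Y$. We set
$$\ell(R)=\log(e+R/\sigma).$$
Tensors carry the Hilbert–Schmidt norm unless stated otherwise. The constant $C$ may change from line to line. It depends only on the parameters $A,\kappa,p$ introduced below.

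DEFINITION 1. Let $\kappa\ge1$. A *profile* is a function $r:\mathbb H\to[\sigma^2,\infty)$ such that:

- (R1) $\sqrt r$ is 1-Lipschitz;
- (R2) $r(\lambda s+(1-\lambda)t)\le\kappa\max(r(s),r(t))$ for $0\le\lambda\le1$;
- (R3) for each $R$ there is a finite-dimensional subspace $E$ with $d^2(s,E)\le\kappa r(s)$ whenever $\|s\|\le R$.

Every function $r(s)=\inf_m[d^2(s,S_m)+\delta_m]$ with $\delta_m\ge\sigma^2$ satisfies (R1), whatever the sets $S_m$.

Condition (R2) holds if any two of these sets have their convex hull inside a third, with $\delta_{m''}\le(\kappa-1)\max(\delta_m,\delta_{m'})$. This covers a single convex set and any nested family of convex sets. It also covers sparse expansions in an arbitrary dictionary, with a cost polynomial in the number of terms.

Condition (R3) is void in finite dimension. It holds with $\kappa=2$ if the $S_m$ are compact or finite-dimensional and only finitely many $\delta_m$ lie below any given level.

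DEFINITION 2. Let $\pi$ be a finitely supported prior, $\beta\sim\pi$, and $G$ an independent standard Gaussian vector on a finite-dimensional subspace $E$ containing the support. We call $\pi$ *$\sigma$-concentrated* if $X=\beta+\sigma G$ satisfies
$$\operatorname{Var}f(X)\le2\sigma^2\,\mathbb E\|\nabla f(X)\|^2$$
for every smooth $f$ with $\mathbb Ef(X)^2<\infty$. The set of such priors supported by $\mathcal S$ is denoted by $\mathcal P_\sigma(\mathcal S)$.

By tensorization, the choice of $E$ is irrelevant. If $\beta$ is $\sigma$-concentrated and $c>0$, then $t+c\beta$ is $c\sigma$-concentrated. If $B$ is a linear contraction of $E$, then $t+B\beta$ is $\sigma$-concentrated. To see this, apply tensorization to $BX+\sigma(I-BB^*)^{1/2}G'$, where $G'$ is an independent copy of $G$. In particular, $\mathcal P_\sigma(\mathcal S)$ increases with $\sigma$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the covariance operator of $\pi$. The *size* of $\pi$ is
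$$\psi_\sigma(\pi)=\min_{D\ge0}\Big[\sum_{j>D}\mu_j+\sigma^2\sqrt D\Big].$$

### 2.2. The estimation procedure.

Split $Y$ into two copies $Y'$ and $Y''$. Use $Y'$ to produce a collection $(S_m,x_m)$ with $\sum D_me^{-x_m}\le1$. Compute (1.1) from $Y''$, with $2\sigma^2$ in place of $\sigma^2$. Exchange the roles of the two copies and average the two results. We call this a *two-stage penalized estimator*.

### 2.3. The main theorem.

THEOREM 1. *Let $r$ be a profile. If one of the following statements holds with a constant $A\ge1$, then all of them hold with a constant depending only on $A$ and $\kappa$.*

(a) *Some estimator satisfies, for all $s\in\mathbb H$,*
$$\|\hat\theta-\theta-2\sigma L(s)\|_s\le A\,\ell(\|s\|)^A\,r(s).\tag{2.1}$$

(b) *For all $R$ and $\delta$, every $\sigma$-concentrated prior on $\{s:\|s\|\le R,\ r(s)\le\delta\}$ satisfies $\psi_\sigma(\pi)\le A\,\ell(R)^A\delta$.*

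(c) *Let $R\ge\sigma$, $\delta\ge\sigma^2$, $M\ge1$ and $\delta'=A(M\ell(R))^A\delta$. From an observation of variance $M\sigma^2$ one can build a linear subspace $\hat S$ with $\sigma^2(\dim\hat S)^{1/2}\le\delta'$ and*
$$\mathbb P_s\big(d^2(s,\hat S)>\delta'\big)\le(\sigma/R)^4\qquad\text{whenever }\|s\|\le R,\ r(s)\le\delta.$$

(d) *Some two-stage penalized estimator satisfies (2.1) for all $s\in\mathbb H$.*

COMMENTS. (i) No structure is assumed on the estimator in (a). It returns a single number, yet its existence implies that one can find a subspace that contains almost all of $s$.

(ii) The theorem concerns a whole risk function. Taking $r(s)=\inf_m[d^2(s,\mathcal S_m)+\delta_m]$, with nested compact convex sets $\mathcal S_m$ and $\delta_m\to\infty$, it decides which adaptive oracle inequalities are attainable.

Statement (c) does not refer to any particular functional. This gives the following transfer principle.

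COROLLARY 1. *Assume (a). Let $p\ge2$, and let $T:\mathbb H\to\mathbb R$ have Fréchet derivatives of orders $0,\dots,p$ bounded by 1 as multilinear forms. For $\sigma^2\le\delta\le\sigma$ there is an estimator $\hat T$ such that, whenever $\|s\|\le1$ and $r(s)\le\delta$,*
$$\|\hat T-T(s)-\sigma L(\nabla T(s))\|_s\le C\ell(1)^C\big[\delta+(\delta/\sigma)^p\big].$$

If $\delta=\sigma^{1+\varepsilon}$ and $p>1/\varepsilon$, the right-hand side is $o(\sigma)$, so $\hat T$ is efficient.

### 2.4. The minimax risk over a convex set.

Let $T$ be a continuous polynomial of degree at most $p$ on $\mathbb H$. Let $\mathbf c_j(\pi)$ be the cumulant tensor of order $j$ of $\pi$, so that $\mathbf c_1$ is the mean and $\mathbf c_2$ the covariance. Put
$$\mathcal R(\mathcal S,\sigma)=\inf_{\hat T}\sup_{s\in\mathcal S}\|\hat T-T(s)\|_s,$$
$$\omega(\mathcal S,\sigma)=\sup\Big\{|\mathbb E_{\pi_1}T-\mathbb E_{\pi_0}T|:\ \pi_0,\pi_1\in\mathcal P_\sigma(\mathcal S),\ \ \|\mathbf c_j(\pi_1)-\mathbf c_j(\pi_0)\|\le\sigma^j\text{ for }1\le j\le p\Big\}.$$

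THEOREM 2. *Let $\mathcal S$ be convex, of diameter at most $\Delta$, and let $\ell=\ell(\Delta)$. With $C$ depending only on $p$,*
$$C^{-1}\ell^{-C}\,\omega(\mathcal S,\sigma)\le\mathcal R(\mathcal S,\sigma)\le C\ell^{C}\,\omega(\mathcal S,\sigma).$$

COMMENTS. (i) For $p=1$, $\omega$ is the ordinary modulus of continuity. For $T(s)=\|s\|^2$, the quantity to be maximized is
$$\|\mathbf c_1(\pi_1)\|^2-\|\mathbf c_1(\pi_0)\|^2+\operatorname{tr}\big(\mathbf c_2(\pi_1)-\mathbf c_2(\pi_0)\big).$$
The term missing from (Q) is therefore a second modulus: that of the trace, in Hilbert–Schmidt distance, over the covariances of concentrated priors.

(ii) Cumulants of order greater than $p$ are unconstrained, so $\pi_0$ and $\pi_1$ may be easy to tell apart from the data. The lower bound does not come from testing one against the other.

(iii) Let $T(s)=\|s\|^2$ and let $\mathcal S$ lie in the ball of radius $R$. Splitting the trace along the first $D$ eigenvectors of $\mathbf c_2(\pi_1)$ gives
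$$\omega(\mathcal S,\sigma)\le2\sigma R+\sup_{\pi\in\mathcal P_\sigma(\mathcal S)}\psi_\sigma(\pi).$$

(iv) As an illustration, take $\mathcal S=\{\beta:\sum_\lambda\lambda^{q\alpha}|\beta_\lambda|^q\le1\}$ with $1\le q<2$, $\alpha>0$ and $\sigma\le1$. In this comment constants depend on $q$ and $\alpha$. Under a concentrated prior, each centered coordinate has exponential tails at scale $\sigma$. Truncating at $C\sigma\log(1+\lambda)$ gives
$$\sum_{\lambda>D}\operatorname{Var}\beta_\lambda\le C\sigma^{2-q}D^{-q\alpha}\log(1+D)+C\sigma^2.$$
Hence $\omega\le C\sigma+C\ell\,\sigma^{2-q/(1+2q\alpha)}$. Up to the logarithm, this is the rate of Cai and Low (2005).

## 3. The limits of model selection.

In this section $T(s)=\|s\|^2$, and $c,C$ are positive absolute constants.

### 3.1. Minimax bounds that are not oracle inequalities.

THEOREM 3. *For all large $n$, with $\sigma=n^{-1/2}$, there are a symmetric convex polytope $\mathcal S$ in a Euclidean unit ball and a diagonal operator $B$ with diagonal entries in $\{1,2\}$ such that:*

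(i) *$\mathcal R(\mathcal S,\sigma)\le Cn^{-1/2}$, whereas $\mathcal R(B\mathcal S,\sigma)\ge cn^{-1/3}$.*

(ii) *In either set, any point can be tested against the points of that set at squared distance at least $Cn^{-1/2}$, with error probabilities at most $1/10$.*

(iii) *If $A\ge1$ and $\|\hat\theta-\theta\|_s\le\delta+A\,d^2(s,\mathcal S)$ for all $s$, then $\delta\ge cn^{-1/3}/A$.*

The sets $\mathcal S$ and $B\mathcal S$ have the same entropy numbers and Kolmogorov widths up to a factor 2, and the ordinary modulus is $O(n^{-1/2})$ on both. So (Q) cannot be answered by adding to that modulus a size that is stable under bounded linear changes of variables. By (ii), the detection radius does not answer it either.

### 3.2. The role of convexity.

THEOREM 4. *Let $\sigma=1$. For all large integers $\nu$ there is a compact subset $\mathcal S$ of a Euclidean ball of radius $\sqrt{2\nu}$ with the following properties. Statement (a) holds for $r(s)=\sqrt\nu+d^2(s,\mathcal S)$, with an absolute constant. Yet every data-driven subspace $\hat S$ satisfies*
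$$\sup_{s\in\mathcal S}\mathbb P_s\Big(d^2(s,\hat S)+(\dim\hat S)^{1/2}\ge c\nu\Big)\ge\tfrac12.$$

This function $r$ satisfies (R1) and (R3). Hence (R2) cannot be removed from Theorem 1.

## 4. Proofs of the main theorems.

We first establish the two tools.

### 4.1. Reduction to concentrated priors.

We use the minimax theorem in the following form [Le Cam (1986), Chapter 2]. Consider a dominated model, a compact metric space of actions, and a bounded loss that is continuous in the action. Then some randomized rule has maximal risk equal to the supremum of the Bayes risks of finitely supported priors.

PROPOSITION 1. *Let $\mathcal K\subset\mathbb H$ have diameter at most $\Delta$. Let $\mathbb A$ be a compact metric space, and let $w:\mathcal K\times\mathbb A\to[0,1]$ be continuous in its second argument. For $\tau>0$ and an integer $k\ge1$, there is a rule $\hat a$, based on an observation of variance $\tau^2/(32k^3)$, such that*
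$$\sup_{s\in\mathcal K}\mathbb E_sw(s,\hat a)\le\sup_{\pi\in\mathcal P_\tau(\mathcal K)}\min_a\mathbb E_\pi w(\beta,a)+2^{1-k/2}\Delta/\tau.$$

PROOF. By scaling, take $\tau=1$. It suffices to bound the Bayes risk of a finitely supported prior $\pi$, and we work in the span of its support. Let $\beta\sim\pi$ and $Y_t=\beta+\sqrt t\,G$.

A *label* is a finite-valued variable $V$ such that $(\beta,V)$ is independent of $G$. Write $\pi_V$ for the law of $\beta$ given $V$, $I$ for mutual information and $H$ for entropy. Define
$$j_t(V)=I(V;Y_t)-\tfrac t2I(V;\beta),\qquad J_t(\pi)=\sup_Vj_t(V).$$
Then $J_t\ge0$, $J_t$ is nonincreasing in $t$, and $J_{1/2}(\pi)\le I(\beta;Y_{1/2})\le\Delta^2$.

We have $j_t(V)=\mathbb E\phi_t(\pi_V)-\phi_t(\pi)$, where $\phi_t(\pi)=\frac t2H(\pi)-I(\beta;Y_t)$ is continuous on a simplex. Thus $J_t+\phi_t$ is the concave envelope of $\phi_t$. The supremum is therefore attained, and by concavity every label $U$ satisfies
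$$\mathbb EJ_t(\pi_U)\le J_t(\pi)-j_t(U).\tag{4.1}$$

*Step 1: if $J_1(\pi)=0$, then $\pi$ is 1-concentrated.* Let $g(\beta)$ be centered. Take $V=\pm1$ with probabilities $(1\pm\eta g(\beta))/2$, and expand $j_1(V)\le0$ to order $\eta^2$. This gives $\mathbb E(\mathbb E[g\mid Y_1])^2\le\frac12\mathbb Eg^2$.

Apply this to $g=\mathbb E[f(Y_1)\mid\beta]-\mathbb Ef(Y_1)$. Since $\mathbb Eg^2=\operatorname{Cov}(f,\mathbb E[g\mid Y_1])$, the Cauchy–Schwarz inequality yields $\mathbb Eg^2\le\frac12\operatorname{Var}f$. By the Gaussian Poincaré inequality,
$$\operatorname{Var}f\le2\,\mathbb E\operatorname{Var}(f\mid\beta)\le2\,\mathbb E\|\nabla f\|^2.$$

*Step 2: an observable label halves $J$.* Let $\varepsilon=1/(4k)$ and $M=8k$, and let $V$ attain $J_{t+\varepsilon}(\pi)$. Observe $X_v=\beta+\sqrt\varepsilon\,G_v$ for $v\le M$, with fresh independent noises. Draw $U$ from the conditional law of $V$ given $\mathbf X=(X_1,\dots,X_M)$, using independent randomness.

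Then $(U,\mathbf X)$ and $(V,\mathbf X)$ have the same law, and
$$I(U;\beta)+I(U;G_1,\dots,G_M\mid\beta)=I(U;\mathbf X)=I(V;\mathbf X)\le I(V;\beta).$$
So $I(U;\beta)\le I(V;\beta)$. The $G_v$ are independent and play symmetric roles, so also $I(U;G_1\mid\beta)\le I(V;\beta)/M$. Moreover,
$$I(V;Y_{t+\varepsilon})=I(U;X_1+\sqrt t\,G)\le I(U;Y_t)+I(U;G_1\mid Y_t),$$
and $I(U;G_1\mid Y_t)\le I(U,\beta,G;G_1)=I(U;G_1\mid\beta)$. Since $1/M=\varepsilon/2$, these bounds give $j_t(U)\ge J_{t+\varepsilon}(\pi)$.

By (4.1) and monotonicity,
$$\mathbb EJ_{t+\varepsilon}(\pi_U)\le J_t(\pi)-J_{t+\varepsilon}(\pi).$$
If $J_{t+\varepsilon}(\pi)\le J_t(\pi)/2$, replace $U$ by a constant. In both cases $\mathbb EJ_{t+\varepsilon}(\pi_U)\le J_t(\pi)/2$.

*Step 3: iteration.* Start at $t=1/2$ and apply Step 2 $k$ times. Each time, use the conditional prior given the previous labels, and fresh observations. We obtain a label $U$ with
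$$\mathbb EJ_{3/4}(\pi_U)\le2^{-k}\Delta^2.$$
This uses $8k^2$ observations of variance $1/(4k)$. They can be obtained by splitting one observation of variance $1/(32k^3)$.

Given $U$, let $V$ attain $J_1(\pi_U)$. By (4.1), $J_1(\pi_{U,V})=0$, so $\pi_{U,V}$ is 1-concentrated. Also,
$$0\le I(V;Y_1\mid U)-\tfrac12I(V;\beta\mid U)\le\mathbb EJ_{3/4}(\pi_U)-\tfrac18I(V;\beta\mid U).$$
Hence $I(V;\beta\mid U)\le2^{3-k}\Delta^2$.

Draw $V'$ from the law of $V$ given $U$, using independent randomness. By Pinsker's inequality, the laws of $(\beta,U,V)$ and $(\beta,U,V')$ are within $2^{1-k/2}\Delta$ in total variation. When $(U,V')=(u,v)$, choose the best constant action for $\pi_{u,v}$. This rule has the required Bayes risk. □

### 4.2. Averages of independent draws.

Let $X=\beta+\tau G$ with $\beta$ finitely supported. Its Appell polynomials are the tensors $\mathbf A_j(x)$ defined by
$$\frac{e^{\langle z,x\rangle}}{\mathbb Ee^{\langle z,X\rangle}}=\sum_{j\ge0}\frac1{j!}\langle z^{\otimes j},\mathbf A_j(x)\rangle.\tag{4.2}$$

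LEMMA 1. *Suppose that $X$ satisfies the Poincaré inequality with constant $c$.*

(i) *For a symmetric tensor $B$ of order $j$, $\ \mathbb E\langle B,\mathbf A_j(X)\rangle^2\le c^j(j!)^2\|B\|^2$.*

(ii) *Let $\|\beta\|\le\Delta$, and let $F$ be a smooth vector field that is square integrable together with its derivatives. Then*
$$\Big|\mathbb E\langle\beta,F(X)\rangle-\sum_{j=0}^k\frac1{j!}\langle\mathbf c_{j+1}(\beta),\mathbb E\nabla^jF(X)\rangle\Big|\le\Delta\big(c^{k+1}\,\mathbb E\|\nabla^{k+1}F(X)\|^2\big)^{1/2}.$$

PROOF. If the derivatives of $f$ of orders $0,\dots,j-1$ are centered, then $j$ applications of the Poincaré inequality give $\mathbb E\|f\|^2\le c^j\mathbb E\|\nabla^jf\|^2$.

Differentiate (4.2) in $x$ and take expectations. This shows that the polynomial $\langle B,\mathbf A_j\rangle$ has centered derivatives of orders less than $j$, and that its derivative of order $j$ is $j!B$. This proves (i).

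It also shows that $F^*=F-\sum_{j\le k}\langle\mathbb E\nabla^jF(X),\mathbf A_j\rangle/j!$ has centered derivatives up to order $k$, and that $\nabla^{k+1}F^*=\nabla^{k+1}F$. Next,
$$\mathbb E[\beta e^{\langle z,X\rangle}]/\mathbb Ee^{\langle z,X\rangle}=\nabla_z\log\mathbb Ee^{\langle z,\beta\rangle},$$
so $\mathbb E[\beta\otimes\mathbf A_j(X)]=\mathbf c_{j+1}(\beta)$. The difference in (ii) therefore equals $\mathbb E\langle\beta,F^*(X)\rangle$. The Cauchy–Schwarz inequality concludes. □

For the next statement, take $\sigma=1$. Let $\pi_0,\pi_1$ be 1-concentrated priors on the ball of radius $\Delta$, and let $\mathcal K$ be the convex hull of their supports and $0$. Let $T$ be a polynomial of degree at most $p$. Let $\hat T$ be an estimator such that, for each $s\in\mathcal K$ and some vector $g_s$,
$$\|\hat T-T(s)-L(g_s)\|_s\le\rho(s).$$

Fix an integer $k\ge p$, and put $N=4k^2$ and $a=1/(2N)$. Take independent $\beta_{iv}\sim\pi_i$, for $i\in\{0,1\}$ and $v\le N$. For $\lambda\in[0,a]^{2N}$ define
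$$Z_\lambda=\sum_{i,v}\lambda_{iv}\beta_{iv}\in\mathcal K,\qquad\bar\rho=\sup_\lambda\mathbb E\rho(Z_\lambda)+2^{-k}\Delta\sup_{\mathcal K}\rho,$$
$$H_j(\lambda)=\big\langle\mathbf c_j(\pi_1)-\mathbf c_j(\pi_0),\ \mathbb E\nabla^jT(Z_\lambda)\big\rangle.$$
Each $H_j$ is a polynomial in $\lambda$ of degree at most $p$.

PROPOSITION 2. *Let $1\le j\le p$ and $\|\mathbf c_j(\pi_1)-\mathbf c_j(\pi_0)\|\le1$. If $j=1$, assume also that $g_s=0$ for all $s$. Then*
$$|H_j(z)|\le Ck^C(1+|z|_\infty)^p\,\bar\rho\qquad\text{for all }z\in\mathbb C^{2N}.$$

PROOF. We may assume $0<\bar\rho<\infty$. By sufficiency and Jensen's inequality, we may also assume that $\hat T=f(s+G)$ for a function $f$ on the span of $\mathcal K$. Put
$$q(s)=\mathbb Ef(s+G),\qquad\Phi(\lambda)=\mathbb E(q-T)(Z_\lambda).$$
Both functions are smooth, and $|\Phi|\le\bar\rho$.

For $0\le x\le a$, let $q_x(y)=\mathbb Ef(y+\sqrt{1-x^2}\,G)$. Bessel's inequality for Hermite polynomials gives, for $m\ge2$ and any affine function $b$,
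$$\|\nabla^mq_x(y)\|^2\le m!\,(1-x^2)^{-m}\,\mathbb E(f-b)^2(y+\sqrt{1-x^2}\,G).$$
Take $b(y)=T(s)+\langle g_s,y-s\rangle$ and average over $y=s+xG'$. This yields
$$\mathbb E\|\nabla^mq_x(s+xG')\|^2\le m!\,2^m\rho(s)^2,\qquad s\in\mathcal K.\tag{4.3}$$
If $g_s=0$, this holds for $m=1$ as well.

*Step 1: the partial derivatives of $\Phi$ are close to values of two polynomials.* Fix $\lambda$ and define
$$P_i(x)=\sum_{m=1}^{k+1}\frac{x^{m-1}}{(m-1)!}\big\langle\mathbf c_m(\pi_i),\ \mathbb E\nabla^m(q-T)(Z_\lambda)\big\rangle.$$
We claim that, for all $i$ and $v$,
$$|\partial_{iv}\Phi(\lambda)-P_i(\lambda_{iv})|\le\bar\rho.\tag{4.4}$$
The important point is that $P_i$ does not depend on $v$.

Write $x=\lambda_{iv}$, $\beta=\beta_{iv}$, $Z_\lambda=W+x\beta$ and $X=\beta+G'$. Let $F(y)=\mathbb E\nabla q_x(W+xy)$. Then
$$\partial_{iv}\mathbb Eq(Z_\lambda)=\mathbb E\langle\beta,F(X)\rangle,\qquad\mathbb E\nabla^mF(X)=x^m\,\mathbb E\nabla^{m+1}q(Z_\lambda).$$
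By (4.3) and Jensen's inequality, the error in Lemma 1(ii) is at most
$$\sqrt2\,\Delta\,(2x)^{k+1}\sqrt{(k+2)!}\,\sup\rho\le2^{-k}\Delta\sup\rho.$$
Here we used $(k+2)!\le(k+2)^{k+1}$ and $2x\sqrt{k+2}\le1/2$.

The same expansion applies to $T$, with $f$ replaced by the unbiased polynomial estimator of $T$. Its error is then zero, because $k\ge p$. This proves (4.4).

*Step 2: choice of the weights.* Cut $[0,a]$ into intervals $I_1,\dots,I_N$ of length $h=a/N$. Let $\mathcal Q$ be the cube on which $\lambda_{iv}\in I_v$ for all $i,v$, and put $\eta=h/(8Np^2)$.

On any subcube of $\mathcal Q$ with side $\eta$ and center $\lambda^0$, minimize
$$\Phi(\lambda)+12\bar\rho\,\eta^{-2}\|\lambda-\lambda^0\|^2.$$
The second term is at least $3\bar\rho$ on the boundary, so the minimum is attained at an interior point $\lambda$. At that point $|\partial_{iv}\Phi|\le12\bar\rho/\eta$. By (4.4), $|P_i(\lambda_{iv})|\le13\bar\rho/\eta$ for all $i,v$.

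Markov's inequality for polynomials states that $\sup|P'|\le(2k^2/a)\sup|P|$ on an interval of length $a$, if $P$ has degree at most $k$. Every point of $[0,a]$ is within $a/(4k^2)$ of one of the nodes $\lambda_{i1},\dots,\lambda_{iN}$. Hence $\sup_{[0,a]}|P_i|\le26\bar\rho/\eta$. Repeated use of the same inequality gives
$$\big|\langle\mathbf c_j(\pi_i),\mathbb E\nabla^j(q-T)(Z_\lambda)\rangle\big|=|P_i^{(j-1)}(0)|\le Ck^C\bar\rho.$$
Now subtract the cases $i=1$ and $i=0$, and bound $\mathbb E\|\nabla^jq(Z_\lambda)\|$ by (4.3) with $x=0$. We obtain $|H_j(\lambda)|\le Ck^C\bar\rho$.

*Step 3: extrapolation.* The last bound holds at some point of every subcube of side $\eta$. By Markov's inequality in each variable, the oscillation of $H_j$ on such a subcube is at most
$$2N\eta\,(2p^2/h)\sup_{\mathcal Q}|H_j|=\tfrac12\sup_{\mathcal Q}|H_j|.$$
Thus $\sup_{\mathcal Q}|H_j|\le Ck^C\bar\rho$. Markov's inequality then gives a bound of the same form for every partial derivative of order at most $p$. Taylor's formula at a point of $\mathcal Q$ has at most $(2N+1)^p$ terms, and the result follows. □

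### 4.3. Proof of Theorem 1.

By scaling, take $\sigma=1$. Clearly (d) implies (a).

*(a) implies (b).* Let $\pi_0$ be a prior as in (b), with mean $m$ and covariance $\Sigma$. If $\|\Sigma\|\le1$, put $\Gamma=\Sigma$. Otherwise let $\Gamma$ have the eigenvectors of $\Sigma$ and the eigenvalues $\min(\mu_j,u)$, where $u$ is chosen so that $\|\Gamma\|=1$.

Put $\gamma=\operatorname{tr}\Gamma$. Then
$$\psi_1(\pi_0)\le2\gamma.\tag{4.5}$$
In the first case, take $D=0$. In the second, take $D=\#\{j:\mu_j>u\}$. Then $\sum_{j>D}\mu_j\le\gamma$, $Du\le\gamma$ and $1\le u\gamma$, whence $D\le\gamma^2$.

For $0<\varepsilon\le1$, let $B=(I-\varepsilon\Gamma\Sigma^{-1})^{1/2}$ on the range of $\Sigma$, and $B=I$ on its orthogonal complement. Let $\pi_1$ be the law of $\beta'=m+B(\beta-m)$, where $\beta\sim\pi_0$. This prior is 1-concentrated, lies in the ball of radius $3R$, and has covariance $\Sigma-\varepsilon\Gamma$.

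Since $1-\sqrt{1-x}\le x$, we have $\mathbb E\|\beta'-\beta\|^2\le\varepsilon^2\gamma$. By (R1),
$$\mathbb E_{\pi_1}r\le2\delta+2\varepsilon^2\gamma.$$

Move the origin to a point of the support of $\pi_0$. Apply Proposition 2 with $p=j=2$, $\Delta=4R$, $k=\lceil3\log_2(2+4R)\rceil$ and $\rho=A\ell(3R)^Ar$.

The vector $Z_\lambda$ is a convex combination of $2N+1$ points. Applying (R2) along a binary tree gives
$$\mathbb Er(Z_\lambda)\le\kappa^{\lceil\log_2(2N+1)\rceil}(2N+1)(2\delta+2\varepsilon^2\gamma).$$
Also $\sup_{\mathcal K}r\le\delta(1+4R)^2$ by (R1). Hence $\bar\rho\le C\ell(R)^C(\delta+\varepsilon^2\gamma)$.

Here $H_2$ is the constant $-2\varepsilon\gamma$. Therefore
$$2\varepsilon\gamma\le\Lambda(\delta+\varepsilon^2\gamma),\qquad\text{where }\Lambda=C\ell(R)^C\ge1.$$
The choice $\varepsilon=1/\Lambda$ gives $\gamma\le\Lambda^2\delta$. With (4.5), this proves (b).

*(b) implies (c).* Take $E$ from (R3), with orthogonal projection $\Pi_E$. If $\|s\|\le R$ and $r(s)\le\delta$, then $d^2(s,E)\le\kappa\delta$. By (R1), $\Pi_Es$ belongs to
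$$\mathcal K=\{t\in E:\|t\|\le R,\ r(t)\le4\kappa\delta\}.$$
Restricting the observation to $E$, it is enough to treat $s\in\mathcal K$.

Let $k=\lceil4\log_2R\rceil+8$ and $\tau=6k^2\sqrt M$. Given $\pi\in\mathcal P_\tau(\mathcal K)$, shrink it by the factor $1/\tau$ towards a point of its support. The new prior is 1-concentrated, and $r\le4\kappa^2\delta$ on its support by (R2). So (b) gives
$$\psi_1(\pi)\le\delta_1:=4\kappa^2\tau^2A\ell(R)^A\delta.$$
Adding the mean of $\pi$ to its leading eigenvectors, we find a subspace $S\subset E$ with $\dim S\le\delta_1^2+1$ and $\mathbb E_\pi d^2(\beta,S)\le\delta_1$.

Apply Proposition 1. The actions are the subspaces of $E$ of dimension at most $\delta_1^2+1$, and the loss is $\min(1,d^2(s,S)/(4\delta_1))$. The resulting rule has risk at most $1/4+2^{2-k/2}R\le1/2$.

Split the observation into $k$ copies. Each has variance $Mk\le\tau^2/(32k^3)$, so the rule can be run on it after adding noise. Let $\hat S$ be the sum of the $k$ selected subspaces. Then $\dim\hat S\le k(\delta_1^2+1)$, and $d^2(s,\hat S)>4\delta_1$ with probability at most $2^{-k}\le R^{-4}$.

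*(c) implies (d).* For integers $i\ge0$ and $0\le j\le2i$, build $S_{ij}$ from $Y'$ by (c), with $R=2^i$, $\delta=2^j$ and $M=2$. If its dimension $D_{ij}$ is positive, give it the weight
$$x_{ij}=\log D_{ij}+i+j+2\le C(i+1).$$
Then $\sum D_{ij}e^{-x_{ij}}\le1$.

Given $s$, take the smallest $i,j\ge0$ with $\|s\|\le2^i$ and $r(s)\le2^j$. If $j>2i$, then $\|s\|^2\le r(s)$, and we use the model $\{0\}$. Otherwise we use $S_{ij}$, for which
$$\|d^2(s,S_{ij})\|_s\le C(i+1)^C2^j+4^i\,2^{-2i},\qquad\sqrt{D_{ij}}\le C(i+1)^C2^j.$$
Apply (1.2) conditionally on $Y'$, and integrate. Each half of the estimator has remainder at most $C\ell(\|s\|)^Cr(s)$. The two linear terms average to $2\sigma L(s)$, which proves (d). □

### 4.4. Proof of Corollary 1.

Once a subspace is selected, we follow the construction of Nemirovski (2000) for smooth functionals. Split $Y$ into $p+1$ copies $Y^{-1},Y^0,\dots,Y^{p-1}$. Build $S$ from $Y^{-1}$ by (c) with $R=1$, and condition on it.

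Let $t_i$ be the projection estimator on $S$ computed from $Y^i$. Put
$$t=t_0,\qquad e_0=\Pi_Ss-t,\qquad e_1=s-\Pi_Ss,\qquad\eta=\|e_1\|+\sigma\sqrt{1+\dim S}.$$
The norms $\|e_0\|$ and $\|t_i-t\|$ are $O(\eta)$ in $\mathbb L_q$ for every fixed $q$. Below, $O(\cdot)$ refers to the conditional $\mathbb L_2$ norm. Taylor's formula gives
$$T(s)=T(t)+\sum_{j=1}^{p-1}\frac1{j!}\nabla^jT(t)[e_0+je_1,e_0,\dots,e_0]+O\big(\|e_1\|^2(1+\eta)^p+\eta^p\big).$$

In the term of order $j$, replace the last $j-1$ arguments by $t_2-t,\dots,t_j-t$. The result has the form $\langle g_j,s\rangle+b_j$, where $g_j$ and $b_j$ are observable. Then replace $\langle g_j,s\rangle$ by $Y^1(g_j)$.

Both substitutions are conditionally unbiased. For $j\ge2$, each adds a noise $O(\sigma\eta^{j-1})$. For the first substitution this follows from the Gaussian Poincaré inequality, and for the second from $\|g_j\|=O(\eta^{j-1})$. For $j=1$, we have $g_1=\nabla T(t)=\nabla T(s)+O(\eta)$.

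The error of the resulting estimator is thus
$$Y^1(\nabla T(s))-\langle s,\nabla T(s)\rangle+O\big((\|e_1\|^2+\sigma\eta)(1+\eta)^p+\eta^p\big).$$
Outside an event of probability at most $\sigma^4$, we have $\|e_1\|^2\le\delta'$ and $\eta\le3\delta'/\sigma$. On that event, $\|e_1\|\le1$ and $\eta\le C\ell(1)^C$. This gives the stated remainder. Averaging over the cyclic permutations of the copies turns the linear term into $\sigma L(\nabla T(s))$. □

### 4.5. Proof of Theorem 2.

We drop $\mathcal S$ from the notation and translate it so that it contains $0$. Note that $\omega$ is nondecreasing. We prove
$$\omega(M\sigma)\le C\ell^CM^{2p}\,\mathcal R(\sigma)\quad\text{for }M\ge1,\tag{4.6}$$
$$\mathcal R(\sigma)\le C\,\omega(C_0\ell^2\sigma),\tag{4.7}$$
where $C_0$ depends only on $p$.

These two inequalities imply the theorem. The lower bound is (4.6) with $M=1$. For the upper bound, let $\sigma'=\sigma/(C_1\ell^2)$, with $C_1$ so large that $C_0\log^2(e+\Delta/\sigma')\,\sigma'\le\sigma$. Apply (4.7) at level $\sigma$, then (4.6) and (4.7) at level $\sigma'$:
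$$\mathcal R(\sigma)\le C\omega(C_0\ell^2\sigma)\le C\ell^C\mathcal R(\sigma')\le C\ell^C\omega(\sigma).$$

*Proof of (4.6).* Take $\sigma=1$. Let $\pi_0,\pi_1$ be admissible in the definition of $\omega(M)$, and let $\rho$ be the maximal risk of some estimator. Apply Proposition 2 to the images of these priors under $s\mapsto s/M$. Choose $k\ge p$ with $2^k\ge\Delta$ and $k\le C\ell$. By convexity $\mathcal K\subset\mathcal S$, so $\bar\rho\le2\rho$.

The expectation of $T$ under a law with cumulants $\mathbf c=(\mathbf c_j)$ is the polynomial
$$\mathcal E(\mathbf c)=\Big[\exp\Big(\sum_{j\le p}\frac1{j!}\langle\mathbf c_j,\nabla^j\rangle\Big)T\Big](0).$$
The same formula holds for the derivatives of $T$. Put $\mathbf c^t=(1-t)\mathbf c(\pi_0)+t\,\mathbf c(\pi_1)$ for $0\le t\le1$.

By Newton's identities, there are complex numbers $z_{iv}$, bounded by $C$ and zero for $v>p$, such that
$$\sum_vz_{0v}^j=1-t,\qquad\sum_vz_{1v}^j=t,\qquad1\le j\le p.$$
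The cumulants of $Z_\lambda$ are $\sum_{i,v}(\lambda_{iv}/M)^j\mathbf c_j(\pi_i)$. Evaluating at $\lambda=Mz$ gives the polynomial identity
$$\frac d{dt}\mathcal E(\mathbf c^t)=\sum_{j=1}^p\frac{M^j}{j!}H_j(Mz).$$
By Proposition 2, the right-hand side has modulus at most $Ck^CM^{2p}\rho$. Integrating over $t$ proves (4.6).

*Proof of (4.7).* Let $\tau>0$ and $\omega_*=\omega(3p\tau)$. We first show that
$$\mathbb E_\pi|T-\mathbb E_\pi T|\le4\omega_*\qquad\text{for all }\pi\in\mathcal P_\tau(\mathcal S).\tag{4.8}$$

Let $g$ be the sign of $T-\mathbb E_\pi T$. Put $h=(g-\mathbb E_\pi g)/4$ and $\pi_t=(1+th)\pi$ for $0\le t\le1$. The left-hand side of (4.8) equals $4(\mathbb E_{\pi_1}T-\mathbb E_{\pi_0}T)$.

The law of $X=\beta+\tau G$ under $\pi_t$ has a density between $1/2$ and $3/2$ with respect to its law under $\pi$. It therefore satisfies the Poincaré inequality with constant $6\tau^2$. Adding Gaussian noise of variance $8\tau^2$ raises this constant to at most $14\tau^2$. Hence $\pi_t\in\mathcal P_{3\tau}(\mathcal S)$.

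Let $\mathbf A^t_j$ be the Appell polynomials of $X$ under $\pi_t$. Differentiating the cumulant generating function in $t$ gives
$$\frac d{dt}\mathbf c_j(\pi_t)=\mathbb E_\pi\big[h(\beta)\mathbf A^t_j(X)\big].$$
Since $|h|\le1+th$, Lemma 1(i) bounds the norm of this tensor by $j!(\sqrt6\,\tau)^j\le(3p\tau)^j$ for $j\le p$. So $\pi_0,\pi_1$ are admissible in the definition of $\omega_*$, and (4.8) follows.

Dirac masses are concentrated. Cutting a segment of $\mathcal S$ into pieces shows that the interval $T(\mathcal S)$ has length at most $(1+\Delta/\tau)\omega_*$. In particular, we may assume $\omega_*>0$.

Take an odd $k\le C\ell$ with $2^{k/2}\ge64(1+\Delta/\sigma)$, and let $\tau=6k^2\sigma$. Apply Proposition 1 with actions in the closure of $T(\mathcal S)$ and loss $\min(1,|a-T(s)|/(128\omega_*))$. By (4.8), the resulting rule has risk at most $1/16$.

Run it on each of $k$ copies of $Y$, adding noise as needed, and take the median. The error exceeds $128\omega_*$ with probability at most $2^k16^{-k/2}=2^{-k}$. Thus
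$$\mathcal R(\sigma)\le128\omega_*+2^{-k/2}(1+\Delta/\tau)\omega_*\le129\omega_*,$$
which proves (4.7). □

## 5. Proofs of the results of Section 3.

### 5.1. Proof of Theorem 3.

Put $x=n^{2/3}$, $N=2\lceil e^x\rceil$ and $\rho^2=x/(10n)$. Draw $u_1,\dots,u_N$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, with probability tending to one,
$$|\langle u_i,u_j\rangle|\le3n^{-1/6}\qquad\text{for all }i\ne j.\tag{5.1}$$
In $\mathbb R^n\times\mathbb R^N$, let
$$\mathcal S=\Big\{\rho\Big(\sum_i\lambda_iu_i,\ \lambda\Big):\ \sum_i|\lambda_i|\le1\Big\}.$$
Split $\{1,\dots,N\}$ into two halves $I$ and $I'$. Let $B$ double the coordinates of $\mathbb R^N$ indexed by $I'$ and fix all other coordinates.

*Upper bounds.* Write $s=(s',s'')$. By (5.1), $\big|\|s'\|^2-\|s''\|^2\big|\le n^{-1/2}$ on $\mathcal S$. Twice the unbiased quadratic estimator of $\|s'\|^2$ therefore estimates $\theta$ with risk $O(n^{-1/2})$.

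A difference $w$ of two points of $\mathcal S$, or of two points of $B\mathcal S$, satisfies $\|w\|^2\le5\|w'\|^2+16n^{-1/2}$. The chi-square test on the first $n$ coordinates then proves (ii).

*Lower bounds.* Let $(e_i)$ be the canonical basis of $\mathbb R^N$. For $0\le b\le2$, let $Q_{I,b}$ be the uniform mixture, over $i\in I$, of the laws of the data under $\rho(u_i,be_i)$. Define $Q_{I',b}$ likewise.

Let $Z_i$ and $Z_i'$ be the likelihood ratios of $(\rho u_i,0)$ and $(0,b\rho e_i)$ with respect to $\mathbb P_0$. Then $\mathbb E_0Z_i^2=e^{x/10}$ and $\mathbb E_0Z_i'^2\le e^{4x/10}$.

The density of $Q_{I,b}-Q_{I,0}$ is $(2/N)\sum_{i\in I}Z_i(Z_i'-1)$. Its terms are orthogonal, so its squared $\mathbb L_2(\mathbb P_0)$ norm is at most $e^{-x/2}$. The same holds for $I'$.

The squared norm of the density of $Q_{I,0}-Q_{I',0}$ has expectation at most $4e^{x/10}/N$ over the draw of the $u_i$. For large $n$, we can thus fix the $u_i$ so that (5.1) holds and all these mixtures are within $1/2$ of each other in total variation.

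If $\theta$ differs by $g$ between two such mixtures, any estimator has risk at least $g/4$ at one of their support points. The mixtures $Q_{I,1}$ and $Q_{I',2}$ come from points of $B\mathcal S$, with $\theta=2\rho^2$ and $\theta=5\rho^2$. This completes the proof of (i).

Comparing $Q_{I,1}$ with $Q_{I,1-\varepsilon}$ gives $\delta+A\varepsilon^2\rho^2\ge\varepsilon\rho^2/4$. The choice $\varepsilon=1/(8A)$ proves (iii). □

### 5.2. Proof of Theorem 4.

Let $\mathbb H=\mathbb R^\nu\times(\mathbb R^\nu)^{\otimes3}$. For an absolute constant $0<a\le1$ to be fixed below, put
$$\phi(u)=a\,(u,\ u^{\otimes3}/\nu),\qquad\mathcal S=\{\phi(u):\|u\|^2=\nu\}.$$

*An oracle inequality.* We use a doubly cross-fitted estimator in the manner of Newey and Robins (2018). Split $Y$ into seven copies. Write $s=(au,s'')$, and first assume $\|s\|^2\le8\nu$.

Three copies give independent unbiased Gaussian estimators $\hat u_1,\hat u_2,\hat u_3$ of $u$. Put
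$$\hat g=a(\hat u_1,\ \hat u_1\otimes\hat u_2\otimes\hat u_3/\nu).$$
Its mean is $\phi(u)$. Since $\phi$ is $C$-Lipschitz on the ball of radius $\sqrt{8\nu}/a$, we have $\|\phi(u)-s\|\le Cd(s,\mathcal S)$.

The covariance of $\hat g$ has operator norm at most $C$, by the Gaussian Poincaré inequality. Its trace is at most $\mathbb E\|\hat g\|^2\le C\nu$. Its Hilbert–Schmidt norm is therefore at most $C\sqrt\nu$.

Build $\hat g'$ in the same way from three other copies. Let $Y^*$ be the last copy, with isonormal noise $L^*$. Then
$$Y^*(\hat g+\hat g')-\langle\hat g,\hat g'\rangle=\theta-\langle\hat g-s,\hat g'-s\rangle+\sqrt7\,L^*(\hat g+\hat g').$$
The last term has $\mathbb L_2$ norm at most $C\sqrt\nu$. The middle term has $\mathbb L_2$ norm $\|\mathbb E(\hat g-s)^{\otimes2}\|\le Cr(s)$.

Clip this estimator to $[0,8\nu]$. Its risk is now at most $Cr(s)$ for all $s$, because $\|s\|^2>8\nu$ implies $d(s,\mathcal S)\ge\|s\|/2$. Finally, $\|2L(s)\|_s=2\|s\|\le Cr(s)$. So (a) holds.

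*No subspace can be found.* Let $u$ be uniform on the sphere of radius $\sqrt\nu$. Let $\Pi$ be a fixed orthogonal projection of $(\mathbb R^\nu)^{\otimes3}$, of rank at most $\nu^2$.

For a standard Gaussian vector $G$, the tensor $G^{\otimes3}$ is the third Hermite tensor plus three terms of mean squared norm $\nu^2$ each. The covariance of the Hermite tensor has operator norm at most 6. Since $\mathbb E\|G\|^6\ge\nu^3$,
$$\mathbb E\|\Pi u^{\otimes3}\|^2\le\mathbb E\|\Pi G^{\otimes3}\|^2\le36\nu^2.$$
The map $u\mapsto\|\Pi u^{\otimes3}\|$ is $3\nu$-Lipschitz on the sphere. Lévy's concentration inequality gives, for large $\nu$ and an absolute constant $0<c_0\le1$,
$$\mathbb P\big(\|\Pi u^{\otimes3}\|^2\ge\nu^3/2\big)\le e^{-c_0\nu}.$$

Now take $s=\phi(u)$ and $a^2=c_0/4$, so that $I(u;Y)\le\|s\|^2/2=a^2\nu$. If $\dim\hat S\le\nu^2$, let $\hat\Pi$ be the projection onto the image of $\hat S$ in the second factor of $\mathbb H$. Otherwise put $\hat\Pi=0$. Fano's inequality gives, for large $\nu$,
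$$\mathbb P\big(\|\hat\Pi u^{\otimes3}\|^2\ge\nu^3/2\big)\le\frac{a^2\nu+\log2}{c_0\nu}\le\frac12.$$
On the complementary event, either $\dim\hat S>\nu^2$ or $d^2(s,\hat S)\ge a^2\nu/2$. □
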